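# On the Price of Weak-to-Strong Generalization in Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ridge student trained on the labels of a ridge teacher can outperform that teacher. For isotropic data, this happens only if the teacher is under-regularized, and the student merely repairs a tuning mistake. We ask how much can be gained, over all covariances and targets, by making this mistake on purpose. Let $\mathcal E_t$, $\mathcal E_s$ and $\mathcal E_\star$ be the limiting excess errors of the teacher, the final student, and optimally tuned ridge regression. First, we prove that every chain of ridge students satisfies
$$2\mathcal E_s\ \ge\ \mathcal E_t-\sqrt{\mathcal E_t^2-\mathcal E_\star^2},$$
and that one student can approach equality at every value of $\mathcal E_t/\mathcal E_\star$. In particular, the excess error of a tuned teacher can at best be halved. Second, we find the smallest error reachable from a detuned teacher, with sharp constants. At unit noise, it has order $\mathcal E_\star^{3/2}$ for one student, $\mathcal E_\star^{2-1/(m+1)}$ for $m$ students, and $\mathcal E_\star^2\log(1/\mathcal E_\star)$ for arbitrarily many.

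## 1 Introduction

In weak-to-strong generalization, a student that sees only the predictions of a teacher ends up more accurate than the teacher (Burns et al., 2024). Moniri and Hassani (2025) isolated a mechanism for this effect that gives the student no structural advantage. Both models are ridge regressions on the same features, and the student supplies regularization that the teacher lacked. In their isotropic model, an optimally regularized or over-regularized teacher is never outperformed.

This suggests that the mechanism is of no use to someone who can tune the teacher. With anisotropic data, however, retraining on synthetic labels can outperform every ridge regression on the true labels (Wu, Yang and Sun, 2026). The teacher's penalty then affects both its own predictions and the quality of its students. This leads to our question:

*To obtain a student that beats tuned ridge regression by a given factor, how bad must the teacher be made?*

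We answer this question exactly. The answer is a single curve, valid for every covariance, target, and number of students.

### 1.1 Contributions

- In Section 3.1, we show that a tuned teacher remains unbeatable whenever the target does not favor high-variance directions. We also prove a converse for targets that do.

- In Section 3.2, we determine the optimal trade-off between teacher and student errors. Beating tuned ridge regression by a factor $G\ge2$ requires a teacher that is worse than tuned by a factor of at least $G/4+1/G$. This is sharp for every $G\ge 2$.

- In Section 4, we determine the largest gain when the teacher's error is unconstrained. For one student, the optimal exponent is $3/2$ with unlimited synthetic data, and $4/3$ if the student has no more samples than the teacher. We give the exponents and leading constants for every chain length.

### 1.2 Related Works

**Theoretical Results.** Besides Moniri and Hassani (2025), two papers are closest to ours. Wu, Yang and Sun (2026) derive deterministic risk recursions for repeated training on fresh covariates. In a spiked model, they observe that this procedure can surpass tuned ridge regression. We start from the same recursion and prove that the spiked model is extremal among all problems. Wu, Chen, Misiakiewicz and Mondelli (2026) study random feature ridge regression with power-law spectra. They find that a student can improve the scaling exponent of a suboptimal teacher, but not that of a tuned one. For shared features in the proportional limit, we treat arbitrary spectra and chains, and obtain the optimal constant at every level of detuning.

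Medvedev et al. (2025) exhibit polynomial gains, and a quadratic limit on them, for random feature teachers trained on the population. There the student is wider than the teacher, whereas all our models have the same features. Ildiz et al. (2025) characterize optimal surrogate models for a ridgeless student.

In self-distillation, the training inputs are reused, and often the true labels as well (Mobahi et al., 2020; Pareek et al., 2024). Dang, Patil and Rinaldo (2026a,b) give conditions for strict improvement over a ridge teacher, with and without access to its training data. Comparing estimators through pointwise inequalities between their spectral filters is a known technique (Dhillon et al., 2013; Ali et al., 2019). Our proof compares a teacher–student pair with a mixture of two ridge regressions.

**Empirical Studies.** Burns et al. (2024) use chains of students under the name of bootstrapping. Cho and Hariharan (2019) report that a more accurate teacher need not produce a better student. Lecoiu, Mukherjee and Sur (2026) observe numerically that self-distillation of the Lasso benefits from a mistuned teacher.

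### 1.3 Notation

We write $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$, and $\delta_z$ for the point mass at $z$. Convergence in probability is denoted by $\to_{\mathbb P}$. For positive scalars, $a\sim b$ means $a/b\to1$.

## 2 The Model

The teacher has $n_0$ independent samples
$$\mathbf x\sim\mathsf N(\mathbf 0,\boldsymbol\Sigma),\qquad y=\boldsymbol\beta_\star^\top\mathbf x+\varepsilon,\qquad \varepsilon\sim\mathsf N(0,\sigma^2),$$
where $\mathbf x\in\mathbb R^d$, the noise is independent of $\mathbf x$, and $\sigma>0$. For $j=1,\dots,m$, student $j$ receives $n_j$ fresh covariates from the same distribution, labeled by the previous model as $\mathbf y_j=\mathbf X_j\hat{\boldsymbol\beta}_{j-1}$. All models are ridge regressions:
$$\hat{\boldsymbol\beta}_j=\arg\min_{\boldsymbol\beta}\Big[\tfrac1{n_j}\|\mathbf y_j-\mathbf X_j\boldsymbol\beta\|_2^2+\lambda_j\|\boldsymbol\beta\|_2^2\Big],\qquad\lambda_j>0,\quad j=0,\dots,m .$$

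**Assumption 1.** *As $d\to\infty$, the parameters $m$ and $\lambda_j$ are fixed and $d/n_j\to\gamma_j\in(0,\infty)$. The eigenvalues of $\boldsymbol\Sigma$ lie in a fixed compact interval $I\subset(0,\infty)$. Its eigenpairs $(z_i,\mathbf v_i)$ satisfy*
$$\frac1d\sum_i\delta_{z_i}\to H,\qquad\sum_i z_i(\mathbf v_i^\top\boldsymbol\beta_\star)^2\delta_{z_i}\to\mu$$
*weakly, where $\mu$ is a finite nonzero measure.*

We call $(H,\mu,\sigma,\gamma_0)$ a *problem* and $(m,\lambda_0,\dots,\lambda_m,\gamma_1,\dots,\gamma_m)$ a *pipeline*. The ridge setting of Moniri and Hassani (2025) is $H=\mu=\delta_1$ with $m=1$.

**Definition 2.** *Let $f_\kappa(z)=z/(z+\kappa)$. The effective penalty $\kappa_j$ is the unique positive solution of*
$$\frac{\lambda_j}{\kappa_j}+\gamma_j\int f_{\kappa_j}\,dH=1.\tag{1}$$
*Set $f_j=f_{\kappa_j}$, $g_j=f_0\cdots f_j$, and $\omega_j=\gamma_j\int f_j^2dH<1$. Starting from $g_{-1}=1$ and $\rho_{-1}=0$, define numbers $T_j$ and measures $\rho_j$ by*
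$$T_j=\frac{\sigma^2\mathbf 1_{\{j=0\}}+\int(1-f_j)^2\,(g_{j-1}^2\,d\mu+d\rho_{j-1})}{1-\omega_j},\qquad d\rho_j=f_j^2\,(d\rho_{j-1}+\gamma_jT_j\,dH).\tag{2}$$

The following is a form of the recursion of Wu, Yang and Sun (2026). Appendix B derives it for all aspect ratios from a published one-step result.

**Proposition 3.** *Under Assumption 1, for $j=0,\dots,m$,*
$$\|\hat{\boldsymbol\beta}_j-\boldsymbol\beta_\star\|_{\boldsymbol\Sigma}^2\to_{\mathbb P}\int(1-g_j)^2d\mu+\rho_j(I).$$

We denote this limit by $\mathcal E_t$ for $j=0$ and by $\mathcal E_s$ for $j=m$. The test errors are $\sigma^2+\mathcal E_t$ and $\sigma^2+\mathcal E_s$. All results below concern these limits.

With $\nu=\gamma_0H$, ridge regression on the true labels at effective penalty $\kappa$ has excess error
$$R(\kappa)=\frac{B(\kappa)+\sigma^2\omega(\kappa)}{1-\omega(\kappa)},\qquad B(\kappa)=\int(1-f_\kappa)^2d\mu,\qquad\omega(\kappa)=\int f_\kappa^2\,d\nu .$$
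Thus $\mathcal E_t=R(\kappa_0)$ and $T_0=\sigma^2+\mathcal E_t$. Let $\mathcal E_\star$ be the infimum of this error over all penalties $\lambda>0$, and let $\mathcal E_+$ be the infimum over $\lambda\ge\lambda_0$. Then $0<\mathcal E_\star\le\mathcal E_+\le\mathcal E_t$. We call the teacher *tuned* if $\mathcal E_t=\mathcal E_\star$, and *under-regularized* if $\mathcal E_+<\mathcal E_t$.

## 3 The Trade-off Between Teacher and Student

### 3.1 When a Tuned Teacher Can Be Outperformed

Suppose first that $d\mu=z\,h(z)\,dH$. Then $h(z)$ measures the average squared coefficient of $\boldsymbol\beta_\star$ along directions of variance $z$. Monotonicity of $h$ is the notion of alignment used by Wu and Xu (2020) to study the sign of the optimal penalty.

**Theorem 4.** *Let $h$ be continuous and positive on $I$.*

*(a) If $h$ is non-increasing, then every pipeline satisfies $\mathcal E_s\ge\mathcal E_+\ge\mathcal E_\star$.*

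*(b) Suppose that $h$ is non-decreasing and not $H$-almost everywhere constant, and that the teacher is tuned. Then one student with $\gamma_1<1$ has $\mathcal E_s<\mathcal E_\star$ for all sufficiently small $\lambda_1$.*

Part (a) contains the impossibility statement in Theorem 5 of Moniri and Hassani (2025). Part (b) shows that this statement can fail under arbitrarily slight alignment. We next determine by how much it can fail.

### 3.2 The Exact Trade-off

We now allow any $\mu$. The extremal instances will be the *spiked problems*
$$\boldsymbol\Sigma=\operatorname{diag}(1,\eta,\dots,\eta),\qquad\boldsymbol\beta_\star=\mathbf e_1,\qquad\sigma=1.\tag{3}$$

**Theorem 5.** *(a) Every problem and every pipeline satisfy*
$$\mathcal E_s\ \ge\ \frac{\mathcal E_t-\sqrt{\mathcal E_t^2-\mathcal E_+^2}}2\ \ge\ \frac{\mathcal E_t-\sqrt{\mathcal E_t^2-\mathcal E_\star^2}}2 .\tag{4}$$

*(b) Fix $\tau\ge1$ and $\gamma_0,\gamma_1>0$. The spiked problems admit one-student pipelines such that, as $\eta\to0$,*
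$$\frac{\mathcal E_t}{\mathcal E_\star}\to\tau,\qquad\frac{\mathcal E_s}{\mathcal E_\star}\to\frac{\tau-\sqrt{\tau^2-1}}2 .$$
*For $\tau=1$, the teacher can be exactly tuned.*

The theorem has three consequences.

- If the teacher is not under-regularized, then $\mathcal E_s\ge\mathcal E_t/2$, regardless of the number of students and the amount of synthetic data. The constant $1/2$ is optimal.
- If $\mathcal E_s\le\mathcal E_\star/G$ with $G\ge2$, then $\mathcal E_t\ge(G/4+1/G)\,\mathcal E_\star$.
- Every pipeline obeys $\mathcal E_s\,\mathcal E_t\ge\mathcal E_\star^2/4$.

**Mechanism of Weak-to-Strong Generalization.** In a spiked problem with $\eta\ll\kappa_0\ll1$, the teacher has squared bias about $\kappa_0^2$ and variance about $\gamma_0\eta^2/\kappa_0^2$. Their product does not depend on the penalty and is about $\mathcal E_\star^2/4$. The variance sits in the weak directions, so a student with $\eta\ll\kappa_1\ll\kappa_0$ removes almost all of it while adding almost no bias. The student is left with the teacher's bias.

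A tuned teacher splits its error equally between the two parts, which gives the factor of two. A teacher chosen for teaching accepts more variance in exchange for less bias. Part (a) shows that no other spectrum, and no longer chain, offers a better exchange.

**Remark 6.** Theorem 5 separates the first two mechanisms of Moniri and Hassani (2025) quantitatively. Their Theorem 8 concerns a student with a weighted penalty. With a tuned teacher, perfect alignment $\zeta=1$, and $\lambda_s\to\infty$, its formula gives $\mathcal E_s\to\mathcal E_t^2$. A better regularization structure can therefore improve a tuned teacher by an unbounded factor. More of the same regularization gains at most a factor of two.

## 4 The Largest Possible Gain

Inequality (4) leaves room for arbitrarily good students of arbitrarily bad teachers. In this section, we find where the gain stops.

Rescale the labels so that $\sigma=1$. For $\xi>0$, let $\Phi_m(\xi)$ be the infimum of $\mathcal E_s$ over all problems with $\mathcal E_\star\ge\xi$ and all pipelines with $m$ students. Let $\Psi_m(\xi)$ be the same infimum when no student has more samples than the teacher, that is, when $\gamma_j\ge\gamma_0$ for all $j$. Finally, let $\Phi_\infty=\inf_m\Phi_m$.

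**Theorem 7.** *For each fixed $m\ge1$, as $\xi\to0$,*
$$\begin{aligned}
\Phi_m(\xi)&\sim 2\,\big(q\xi^2/4\big)^{q/(q+1)}, && q=2m+1,\\
\Psi_m(\xi)&\sim (q+1)\big(q\xi^2/4\big)^{q/(q+1)}, && q=m+1.
\end{aligned}$$
*Moreover, $\Phi_\infty(\xi)\sim\xi^2\log(1/\xi)$.*

For one student, the first two expressions are approximately $1.61\,\xi^{3/2}$ and $1.89\,\xi^{4/3}$. In general, the exponents are $2-\frac1{m+1}$ and $2-\frac2{m+2}$. At the level of exponents, one student with unlimited synthetic data is thus worth exactly two students with the teacher's sample size.

These gains require a polynomially worse teacher. By Theorem 5, reaching the order of $\Phi_m(\xi)$ forces $\mathcal E_t=\Omega(\xi^{1/(m+1)})$.

**Mechanism of Weak-to-Strong Generalization.** Even as $\lambda_0\to0$, equation (1) forces $\int f_0\,d\nu\le1$. The weak directions therefore regularize the teacher implicitly, and its bias cannot be traded away entirely. The extremal pipelines take the teacher close to interpolation, where this constraint is tight. Each student then removes part of the variance and adds a little bias.

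## 5 A Numerical Example

The effect is visible away from the extremal limit. Consider the spiked problem with $\eta=10^{-3}$, $\gamma_0=10$ and $\gamma_1=1$, for which $\mathcal E_\star\approx0.0059$. The entries below are evaluations of Proposition 3, not simulations.

| Teacher | $\kappa_0$ | $\kappa_1$ | $\mathcal E_t$ | $\mathcal E_s$ |
|---|---|---|---|---|
| Tuned | 0.058 | 0.003 | 0.0059 | 0.0036 |
| Under-regularized | 0.020 | 0.010 | 0.0236 | 0.0012 |

The second teacher has four times the excess error of the first, yet its student has one third of the error of the first student. By Theorem 5, no chain started from the tuned teacher can go below $0.0029$.

## 6 Conclusion

We determined the exact cost, in teacher error, of outperforming tuned ridge regression through weak supervision. A gain of up to a factor of two can be free, and larger gains require a proportionally worse teacher. The total gain is limited by a sharp power law that depends on the number of students and their sample sizes. These results assume positive penalties and a shared feature distribution. Within the proportional Gaussian model, a violation of (4) therefore shows that the student uses something beyond the teacher's own form of regularization.

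## A Preliminaries

Throughout the proofs, we write
$$g=g_m,\qquad k=\sum_{j=1}^m\kappa_j,\qquad K=\kappa_0+k,\qquad b=\int(1-g)^2d\mu,\qquad V_j=\rho_j(I).$$
By (2), $d\rho_0=T_0f_0^2\,d\nu$ and $d\rho_j\ge f_j^2\,d\rho_{j-1}$. Hence
$$\mathcal E_t=B(\kappa_0)+T_0\,\omega(\kappa_0),\qquad\mathcal E_s=b+V_m,\qquad V_m\ge T_0\int g^2d\nu.\tag{5}$$

The first lemma lets us compare different penalties at a common effective noise level.

**Lemma 8.** *If $\kappa\ge\kappa_0$ and $E\le\mathcal E_+$, then*
$$E\ \le\ B(\kappa)+(\sigma^2+E)\,\omega(\kappa)\ \le\ B(\kappa)+T_0\,\omega(\kappa).$$

*Proof.* The penalty corresponding to $\kappa$ is $\kappa(1-\int f_\kappa\,d\nu)$. Both factors are positive and increasing on $[\kappa_0,\infty)$, so this penalty is at least $\lambda_0$. Thus $E\le R(\kappa)$, which rearranges to the first inequality. The second follows from $E\le\mathcal E_t$. ∎

**Lemma 9.** *For $z,\kappa>0$ and $r\ge1$,*
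$$e^{-K/z}\le f_0\,e^{-k/z}\le g\le f_K,\qquad 1-f_{r\kappa}\le r(1-f_\kappa).$$

*Proof.* We have $1/g=\prod_j(1+\kappa_j/z)$. The first chain follows from $1+a\le e^a$ and from $\prod_j(1+a_j)\ge1+\sum_ja_j$ for $a_j\ge0$. The last claim is $r\kappa/(z+r\kappa)\le r\kappa/(z+\kappa)$. ∎

### A.1 The Spiked Problems

For (3), we have $H=\delta_\eta$ and $\mu=\delta_1$. By (1), every $\kappa_j\ge\gamma_j\eta$ corresponds to a positive $\lambda_j$, so we may specify pipelines through such effective penalties. Lemma 9 and (2) give, for $j\ge1$,
$$\frac{K^2}{(1+K)^2}\le b\le K^2,\qquad V_j\le f_j(\eta)^2V_{j-1}+\frac{\omega_j}{1-\omega_j}\big(\kappa_j^2+V_{j-1}\big),\qquad\omega_j=\gamma_jf_j(\eta)^2.\tag{6}$$

**Lemma 10.** *Let $A=\gamma_0\eta^2$. Consider spiked problems along which $A\to0$ and $\eta+\gamma_0\eta=o(A^{1/4})$. Then*
$$R(uA^{1/4})\sim(u^2+u^{-2})\sqrt A,$$
*uniformly for $u$ in compact subsets of $(0,\infty)$. Moreover, $\mathcal E_\star\sim2\sqrt A$, and for small $A$ this infimum is attained at some $\kappa\sim A^{1/4}$.*

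*Proof.* The first claim follows from $B(\kappa)=\kappa^2/(1+\kappa)^2$ and $\omega(\kappa)=A/(\eta+\kappa)^2$. If $R(\kappa)\le3\sqrt A$, then both $B(\kappa)$ and $\omega(\kappa)$ are at most $3\sqrt A$. For small $A$, this forces $\kappa/A^{1/4}\in[1/2,2]$. All such $\kappa$ correspond to positive penalties, and $u^2+u^{-2}$ has its unique minimum at $u=1$. ∎

## B Proof of Proposition 3

We use Proposition 1 of Patil, Du and Tibshirani (2024, arXiv version), in the following special case.

*Let $\hat{\boldsymbol\beta}$ be ridge regression with penalty $\lambda>0$ on $n$ samples from $\mathsf N(\mathbf0,\boldsymbol\Sigma)$, where $d/n\to\gamma$. The labels are $\mathbf v^\top\mathbf x$ plus independent centered Gaussian noise of variance $\varsigma^2\ge0$. Let $\kappa$ solve (1) for $(\lambda,\gamma)$, and put $\mathbf F=f_\kappa(\boldsymbol\Sigma)$. Suppose that $\mathbf u,\mathbf v$ are deterministic with bounded norms, and that $\mathbf A$ is deterministic and symmetric with spectrum in a fixed compact subset of $(0,\infty)$. Then*
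$$\|\hat{\boldsymbol\beta}-\mathbf u\|_{\mathbf A}^2=\|\mathbf F\mathbf v-\mathbf u\|_{\mathbf A}^2+\frac{\varsigma^2+\|(\mathbf I-\mathbf F)\mathbf v\|^2_{\boldsymbol\Sigma}}{n-\operatorname{Tr}\mathbf F^2}\,\operatorname{Tr}\big[\mathbf A\boldsymbol\Sigma(\boldsymbol\Sigma+\kappa\mathbf I)^{-2}\big]+o_{\mathbb P}(1).\tag{7}$$

Set $\hat{\boldsymbol\beta}_{-1}=\boldsymbol\beta_\star$. We prove by induction that, for all continuous $\phi>0$ and $\psi$ on $I$,
$$\|\phi(\boldsymbol\Sigma)\hat{\boldsymbol\beta}_j-\psi(\boldsymbol\Sigma)\boldsymbol\beta_\star\|_{\boldsymbol\Sigma}^2\to_{\mathbb P}\int(\phi g_j-\psi)^2d\mu+\int\phi^2d\rho_j.\tag{8}$$
For $j=-1$, this is Assumption 1.

Suppose that (8) holds for $j-1$. Then $\hat{\boldsymbol\beta}_{j-1}$ has bounded norm with probability tending to one, and it is independent of the next sample. Since (7) holds along every bounded sequence of vectors $\mathbf v$, it holds uniformly over bounded $\mathbf v$. We may therefore apply it conditionally, with
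$$\mathbf v=\hat{\boldsymbol\beta}_{j-1},\qquad\mathbf A=\phi(\boldsymbol\Sigma)^2\boldsymbol\Sigma,\qquad\mathbf u=(\psi/\phi)(\boldsymbol\Sigma)\boldsymbol\beta_\star .$$
By the induction hypothesis for $(\phi f_j,\psi)$, the first term of (7) tends to $\int(\phi g_j-\psi)^2d\mu+\int\phi^2f_j^2d\rho_{j-1}$. By the hypothesis for $(1-f_j,0)$, the second tends to $\gamma_jT_j\int\phi^2f_j^2dH$. Their sum is the right side of (8). Taking $\phi=\psi=1$ proves the proposition. ∎

## C Proof of Theorem 4

Put $T=\gamma_0T_0$ and $Q_z(x)=zh(z)(1-x)^2+Tx^2$. By (5), $\mathcal E_s\ge\int Q_z(g(z))\,dH$.

**Part (a).** The convex quadratic $Q_z$ is minimized at $z/(z+\kappa^\circ(z))$, where $\kappa^\circ=T/h$ is non-decreasing. Also $g(z)=z/(z+\kappa^g(z))$, where
$$\kappa^g(z)=z\Big[\prod_{j=0}^m(1+\kappa_j/z)-1\Big].$$
Expanding the product shows that $\kappa^g$ is non-increasing and at least $K$.

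Let $\bar z\in I$ be a zero of $\kappa^g-\kappa^\circ$ if there is one. Otherwise, take $\bar z=\max I$ if this difference is positive and $\bar z=\min I$ if it is negative. In each case, the constant $\kappa=\kappa^g(\bar z)\ge\kappa_0$ lies between $\kappa^g(z)$ and $\kappa^\circ(z)$ for every $z\in I$. Hence $Q_z(f_\kappa(z))\le Q_z(g(z))$. Integrating and using Lemma 8 gives
$$\mathcal E_s\ge B(\kappa)+T_0\,\omega(\kappa)\ge\mathcal E_+ .$$

**Part (b).** Let $\varphi=\kappa_0h-T$ and $w=f_0^3/z$. We have $\partial_\kappa f_\kappa=-f_\kappa^2/z$ and $1-f_0=\kappa_0f_0/z$. Differentiating $R=B+(\sigma^2+R)\omega$ at the interior minimizer $\kappa_0$ therefore gives $\int\varphi w\,dH=0$. Since $\varphi$ is not almost everywhere constant, it takes both signs and has a zero $\bar z\in I$.

Because $\gamma_1<1$, we have $\kappa_1\le\lambda_1/(1-\gamma_1)$ and $1-\omega_1\ge1-\gamma_1$. Thus $\kappa_1\to0$ as $\lambda_1\to0$, and $T_1=O(\kappa_1^2)$. It follows that
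$$\mathcal E_s=\int Q_z(f_0f_1)\,dH+\omega_1T_1=\mathcal E_t+2\kappa_1\int\frac{\varphi w}{f_0}\,dH+O(\kappa_1^2).$$
The last integral equals $\int\varphi w\,[1/f_0(z)-1/f_0(\bar z)]\,dH$. It is negative, because $\varphi$ is non-decreasing and $1/f_0$ is strictly decreasing. ∎

## D Proof of Theorem 5

The main step is to construct two ridge regressions whose averaged bias and variance are controlled by those of the teacher and the student, at every eigenvalue simultaneously.

**Lemma 11.** *Let $\theta>1$, $r=\sqrt\theta$ and $p=1-\theta^{-2}$. At every $z>0$,*
$$p\,(1-f_{rK})^2+(1-p)(1-f_{r\kappa_0})^2\le(\theta-\theta^{-1})(1-g)^2+\theta^{-1}(1-f_0)^2,\tag{9}$$
$$p\,f_{rK}^2+(1-p)f_{r\kappa_0}^2\le(\theta-\theta^{-1})\,g^2+\theta^{-1}f_0^2.\tag{10}$$

*Proof.* By Lemma 9, $(1-f_{rK})^2\le\theta(1-g)^2$ and $(1-f_{r\kappa_0})^2\le\theta(1-f_0)^2$. Since $p\theta=\theta-\theta^{-1}$ and $(1-p)\theta=\theta^{-1}$, this proves (9).

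After division by $p$, inequality (10) becomes
$$f_{rK}^2\le\theta g^2+D,\qquad D=\frac{\theta f_0^2-f_{r\kappa_0}^2}{\theta^2-1}.$$
Put $u=\kappa_0/z$, $v=k/z$ and $c=(1+\theta)^{-1/2}$. Since $f_0=1/(1+u)$ and $f_{r\kappa_0}=1/(1+ru)$, we have
$$D=f_0^2f_{r\kappa_0}^2\Big[u^2+2\,\frac{r^3-1}{r^4-1}\,u+c^2\Big].$$
The identity $(r^3-1)^2-(r^2-1)(r^4-1)=r^2(r-1)^2$ shows that $(r^3-1)/(r^4-1)\ge c$. Define
$$X=\frac{f_{rK}}{f_{r\kappa_0}}=\frac{1+ru}{1+ru+rv},\qquad Y=\frac{u+c}{1+u}=1-f_0+cf_0 .$$
Then $X,Y\in(0,1]$ and $D\ge f_{r\kappa_0}^2Y^2$. Also $g\ge f_0e^{-v}\ge f_{r\kappa_0}e^{-v}$ by Lemma 9. It therefore suffices to prove
$$X^2-Y^2\le\theta e^{-2v}.\tag{11}$$

*Case $v\ge1$.* The inequality $X\le Y$ is equivalent to $(1-c)(1+ru)\le rv(u+c)$. This holds because $(1-c)ru\le ru$ and $1-c\le rc$. So the left side of (11) is non-positive.

*Case $v\le1$.* Put $w=1/(1+v)$. Since $r/(1+ru)\ge f_0$, convexity of $x\mapsto1/(1+vx)$ on $[0,1]$ gives
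$$X\le\frac1{1+vf_0}\le1-f_0+wf_0 .$$
Hence $X-Y\le f_0(w-c)$, and we may assume $w>c$. The AM–GM inequality for $c/2,\,c/2,\,w-c$ gives $w-c\le4w^3/(27c^2)$. Therefore
$$X^2-Y^2\le2(w-c)\le\tfrac8{27}(1+\theta)\,w^3\le\theta w^3.$$
Finally, $\log(1+v)\ge v\log2\ge2v/3$ on $[0,1]$, so $w^3\le e^{-2v}$. This proves (11). ∎

**Part (a).** Apply Lemma 8 with $E=\mathcal E_+$ at $rK$ and at $r\kappa_0$, and average:
$$\mathcal E_+\le p\,\big[B(rK)+T_0\,\omega(rK)\big]+(1-p)\big[B(r\kappa_0)+T_0\,\omega(r\kappa_0)\big].$$
Integrate (9) against $\mu$ and (10) against $T_0\nu$. By (5), we obtain
$$\mathcal E_+\le\theta\,\mathcal E_s+\theta^{-1}(\mathcal E_t-\mathcal E_s)\qquad\text{for every }\theta>1.$$
If $\mathcal E_s\ge\mathcal E_t/2$, then (4) is immediate. Otherwise, note that $\mathcal E_s\ge b>0$, and take $\theta=\sqrt{(\mathcal E_t-\mathcal E_s)/\mathcal E_s}>1$. This gives $\mathcal E_+^2\le4\mathcal E_s(\mathcal E_t-\mathcal E_s)$, or equivalently
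$$(\mathcal E_t-2\mathcal E_s)^2\le\mathcal E_t^2-\mathcal E_+^2 .$$
The first inequality in (4) follows. The second holds because $\mathcal E_+\ge\mathcal E_\star$.

**Part (b).** As $\eta\to0$ with $\gamma_0$ fixed, $A^{1/4}$ has order $\eta^{1/2}$, so Lemma 10 applies. Choose
$$u^2=\tau-\sqrt{\tau^2-1},\qquad\kappa_0=uA^{1/4},\qquad\kappa_1=\eta^{3/4}.$$
If $\tau=1$, take $\kappa_0$ to be the exact minimizer instead, which is asymptotic to $A^{1/4}$. For small $\eta$, both effective penalties correspond to positive penalties. Since $u^2+u^{-2}=2\tau$, Lemma 10 gives $\mathcal E_t/\mathcal E_\star\to\tau$.

We have $K\sim\kappa_0$, so $b\sim u^2\sqrt A$ by (6). Moreover, $f_1(\eta)\to0$ and $\omega_1\to0$, while $\kappa_1^2+V_0=O(\sqrt A)$. Thus (6) gives $V_1=o(\sqrt A)$, and $\mathcal E_s/\mathcal E_\star\to u^2/2$. ∎

## E Proof of Theorem 7

### E.1 Lower Bounds

Consider any sequence with $\xi\to0$ of problems satisfying $\mathcal E_\star\ge\xi$, together with pipelines of the relevant type. We may assume that $\mathcal E_s$ is at most twice the claimed value. In particular, $b+V=o(\xi)$, where $V=V_m$. Since $T_0\ge1$, (5) gives $\int g^2d\nu\le V$.

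**The weak directions.** For a fixed $\delta>0$, let
$$\alpha_\delta=\int_{z\le\delta K}(z/K)^2\,d\nu .$$
On $\{z>\delta K\}$, Lemma 9 gives $g\ge e^{-1/\delta}$, so this set has $\nu$-measure at most $e^{2/\delta}V$. For $r\ge1$, it follows that
$$\omega(rK)\le\alpha_\delta/r^2+e^{2/\delta}V.$$
Lemma 9 also gives $B(rK)\le r^2b$. Apply Lemma 8 at $\kappa=rK$, with $E=\xi$ and $r^2=\xi/(2b)$, which eventually exceeds one. We obtain $\xi/2\le2(1+\xi)\,b\alpha_\delta/\xi+o(\xi)$, and hence
$$b\,\alpha_\delta\ge(1-o(1))\,\xi^2/4.\tag{12}$$
This estimate is uniform in $m$. It remains to bound $\alpha_\delta$ from above.

For fixed $m$, put $c_j=\delta+\kappa_j/K$ and $\Lambda=\sum_{j=0}^mc_j=1+(m+1)\delta$. On $\{z\le\delta K\}$, we have $z/K\le c_jf_j(z)$. We will also use the AM–GM bound
$$b^qV\le q^q\Big(\frac{\mathcal E_s}{q+1}\Big)^{q+1}.\tag{13}$$

**Analysis of $\Phi_m$.** Let $q=2m+1$. Since $\int f_0\,d\nu\le1$ by (1),
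$$\int_{z\le\delta K}\frac zK\,d\nu\le c_0,\qquad\int_{z\le\delta K}\Big(\frac zK\Big)^{q+1}d\nu\le V\prod_{j=0}^mc_j^2 .$$
Hölder's inequality then gives
$$\alpha_\delta^q\le c_0^{q-1}\,V\prod_{j=0}^mc_j^2=V\Big(c_0^{m+1}\prod_{j=1}^mc_j\Big)^2\le V\,(m+1)^{q+1}(\Lambda/q)^{2q}.$$
The last step is AM–GM for $m+1$ copies of $c_0/(m+1)$ together with $c_1,\dots,c_m$. Using (13) and $q+1=2(m+1)$, we get
$$(b\alpha_\delta)^q\le\Lambda^{2q}q^{-q}(\mathcal E_s/2)^{q+1}.$$
Combine this with (12), let $\xi\to0$, and then let $\delta\to0$. This proves the lower bound on $\Phi_m$.

**Analysis of $\Psi_m$.** Let $q=m+1$. For $0\le\omega<1$ and real $x$,
$$x^2+\frac{\omega}{1-\omega}(1-x)^2=\omega+\frac{(x-\omega)^2}{1-\omega}\ge\omega .$$
By (2), for $j\ge1$,
$$V_j\ge\int\Big[f_j^2+\frac{\omega_j}{1-\omega_j}(1-f_j)^2\Big]d\rho_{j-1}\ge\omega_jV_{j-1}.$$
Since $V_0\ge\omega_0$, we have $V\ge\prod_j\omega_j$. The constraint $\gamma_j\ge\gamma_0$ gives $\omega_j\ge\int f_j^2d\nu\ge\alpha_\delta/c_j^2$. Hence $\alpha_\delta^q\le V\prod_jc_j^2\le V(\Lambda/q)^{2q}$, and (13) yields
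$$(b\alpha_\delta)^q\le\Lambda^{2q}q^{-q}\big(\mathcal E_s/(q+1)\big)^{q+1}.$$
We conclude from (12) as before.

**Analysis of $\Phi_\infty$.** Let $\ell=\log(1/\xi)$, fix $a\in(0,1)$, and put $z_0=k/(a\ell)$. For $z\le z_0$,
$$z^2=z(z+\kappa_0)f_0\le z_0(z_0+\kappa_0)f_0 .$$
For $z_0<z\le K$, Lemma 9 gives
$$z^2=(z+\kappa_0)^2f_0^2\le4K^2e^{2k/z}g^2\le4K^2\xi^{-2a}g^2 .$$
Integrate these bounds against $\nu$. Using $\int f_0\,d\nu\le1$, $k\kappa_0\le K^2/4$ and $V\le2\xi^2\ell$, we find
$$\alpha_1\le\frac1{(a\ell)^2}+\frac1{4a\ell}+8\,\xi^{2-2a}\ell=\frac{1+o(1)}{4a\ell}.$$
By (12) with $\delta=1$, $\mathcal E_s\ge b\ge(a-o(1))\,\xi^2\ell$. Letting $a\to1$ proves the bound.

### E.2 Upper Bounds

Fix $\delta>0$ and let $A=(1+\delta)\xi^2/4$. In each case below, we choose $\kappa_0$ with $\sqrt A=o(\kappa_0)$ and $\kappa_0=o(A^{1/4})$. We then take the spiked problem with
$$\eta=A/\kappa_0,\qquad\gamma_0=\kappa_0/\eta .$$
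Here $\gamma_0\eta^2=A$, $\gamma_0\eta=\kappa_0$ and $\eta=o(\kappa_0)$. So $\kappa_0$ corresponds to a positive penalty, and Lemma 10 gives $\mathcal E_\star\ge\xi$ for small $\xi$. Also $T_0\to1$ and $V_0\sim\omega_0\sim A/\kappa_0^2\to0$.

**Construction for $\Phi_m$.** Let $q=2m+1$, $M=2(qA)^{q/(q+1)}$ and $K^2=qM/(q+1)$. Take $\kappa_0=(m+1)K/q$ and $\kappa_j=K/q$ for $j\ge1$. For each $\xi$, choose $\gamma_1,\dots,\gamma_m$ small enough that (6) gives
$$V_m\le(1+o(1))\,V_0\prod_{j=1}^mf_j(\eta)^2\sim\frac{A^q}{\kappa_0^{2m+2}\kappa_1^{2m}}=\frac M{q+1}.$$
Then $\mathcal E_s\le K^2+V_m\le(1+o(1))M$.

**Construction for $\Psi_m$.** Let $q=m+1$, $M=(q+1)(qA)^{q/(q+1)}$ and $K^2=qM/(q+1)$. Take $\kappa_j=K/q$ and $\gamma_j=\gamma_0$ for all $j$. Then $\omega_j=\omega_0$ and $f_j(\eta)^2=\omega_0/\gamma_0=o(\omega_0)$. By (6), $V_j\le(1+o(1))\,\omega_0V_{j-1}+O(A)$. Since $A=o(M)$,
$$V_m\le(1+o(1))\,(q^2A/K^2)^q+O(A)\sim\frac M{q+1}.$$
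Again $\mathcal E_s\le(1+o(1))M$.

**Construction for $\Phi_\infty$.** Let $\ell=\log(1/\xi)$. Take $\kappa_0=k=\sqrt{A\ell}$ and $\kappa_j=k/m$ for $j\ge1$. Then $k/\eta=\ell$, so
$$\prod_{j=1}^mf_j(\eta)^2=(1+\ell/m)^{-2m}\to\xi^2\qquad\text{as }m\to\infty.$$
For each $\xi$, choose $m$ large and then $\gamma_1,\dots,\gamma_m$ small, so that $V_m\le2\xi^2V_0$. This gives
$$\mathcal E_s\le4A\ell+o(\xi^2)=(1+\delta+o(1))\,\xi^2\ell .$$

Letting $\delta\to0$ in the three constructions matches the lower bounds and completes the proof. ∎
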